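# Smallest Seeds for Guaranteed Consensus in Binary-Action Opinion Dynamics with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munif et al. certify permanent adoption of an action by a cascade that starts from a robust seed. We study how much smaller a seed can be when robustness is dropped and the guarantee is kept. The setting has two actions, undirected networks with uniform weights, a common influence threshold $\kappa\in[1/2,1)$, and a common inertia $\alpha\in(0,1)$. Over all networks with at least $N$ agents, the smallest robust seed that guarantees consensus has size $\Theta(\sqrt N)$. We show that no seed improves this order if $\alpha>1-\kappa$ or $\kappa\ge0.65$. If $\alpha\le1-\kappa$ and $\kappa\le(\sqrt5-1)/2$, then $O(\log N)$ agents suffice. Within that region, the smallest size is bounded if $(1+\alpha)(3\kappa-1)<1$, unbounded if $(1+\alpha)(3\kappa-1)>1$, and $\Theta(\log N)$ if $\kappa(3+\alpha)>2$. Finally, at $\kappa=5/8$, raising the inertia can lower the smallest size from $\Theta(\sqrt N)$ to $\Theta(\log N)$.

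## I. Introduction

A group that wants to spread an action might be expected to hold it firmly. The theory of Munif, Couthures, Varma, Lasaulce, and Morărescu [1] starts from such a group, a *robust seed*, which keeps its action whatever the outsiders do. It then identifies agents that adopt this action for all initial opinions consistent with the seed. The same guarantee makes sense for a seed whose members abandon the action for a while and return to it later.

Two questions follow. Can such a seed be much smaller than every robust one? How does the answer depend on inertia? The conditions in [1] do not involve inertia. We find that, without robustness, inertia changes the order of magnitude of the smallest seed.

*Related work.* Without inertia, a set that converts a whole network is called a dynamic monopoly. Peleg [2] proved square-root lower bounds for monotone monopolies under majority rules. Berger [3] constructed nonmonotone majority monopolies of 18 vertices in arbitrarily large graphs. When a fraction $\kappa>1/2$ of the neighbors is required, he obtained size $O(\log N)$ for $\kappa<257/513$ and a square-root lower bound for $\kappa>3/4$. Zehmakan [4] sharpened the constant in the latter bound. These results concern memoryless updates, whereas our subject is the dependence on positive inertia.

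Several ideas come from [3]: agents that are active at every second step, duplication of a gadget around shared seed members, chains of geometrically growing gadgets, and tracking the agents that have been active twice in a row. Our edge counts follow the energy method of Goles and Olivos [5]. Our two-step conditions extend the cohesion conditions of [1] and of Morris [6].

We make three contributions, all for two actions, undirected networks with uniform weights, and common parameters $\kappa\ge1/2$ and $\alpha$. First, we prove lower bounds of order $\sqrt N$, $\log N$, and $\log\log N$ in three explicit parameter regions. Second, we construct nonrobust seeds of logarithmic and of bounded size. For $\kappa\le(\sqrt5-1)/2$, these results determine exactly when robustness can be dropped with an asymptotic gain. They also determine when bounded seeds exist, except on one critical curve. Third, we show that the smallest seed size is not monotone in the inertia.

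Sections II and III give the model and its two-step properties. Sections IV and V contain the lower bounds and the constructions, and Section VI combines them.

*Notation.* Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. For sets of agents $U,U'$, put
$$w_i(U)=\frac{|\mathcal N_i\cap U|}{d_i},\qquad \operatorname{vol}U=\sum_{i\in U}d_i,\qquad e(U,U')=\sum_{i\in U}|\mathcal N_i\cap U'|.$$
The bracket $[E]$ equals $1$ if $E$ holds and $0$ otherwise. Implicit constants depend only on $\kappa$ and $\alpha$.

## II. Model

We use the model of [1] under the following assumption.

**Standing Assumption 1.** The graph on the agent set $V$ is finite, simple, undirected, and connected, with $|V|\ge2$. Each agent weights its neighbors equally. The actions are $-1$ and $1$. All agents have action threshold $\theta\in[0,1)$ and inertia $\alpha\in(0,1)$.

### A. Opinion Dynamics

An agent with opinion $x_i\in[-1,1]$ takes action $1$, and is called *active*, if $x_i\ge\theta$. Its next opinion is $\alpha x_i$ plus $1-\alpha$ times the mean action of its neighbors. The influence threshold of [1] for action $1$ is $\kappa=(1+\theta)/2$. With $z_i=(1+x_i)/2$, the dynamics read
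$$z_i(t+1)=\alpha z_i(t)+(1-\alpha)\,w_i(S(t)),\qquad S(t)=\{i:z_i(t)\ge\kappa\}.\tag{1}$$
Throughout, we write
$$\theta=2\kappa-1,\qquad \lambda=1-\kappa,\qquad \mu=(1+\alpha)\kappa,\qquad \kappa_0=\tfrac{\sqrt5-1}{2}.$$

### B. Seeds

**Definition 1 (Winning seed).** A set $S\subseteq V$ is *winning* if, from every initial state in which its members are active, all agents are active from some time on. For $N\ge2$, let $s(N)$ be the least size of a winning seed over all networks with at least $N$ agents. Let $s_{\rm rob}(N)$ be the same minimum over robust winning seeds.

By [1, Theorem 1], $S$ is robust if and only if $w_i(S)\ge\kappa$ for all $i\in S$.

The update (1) is monotone. Hence $S$ is winning if and only if permanent consensus is reached from the lowest admissible state, $z_i(0)=\kappa[i\in S]$. From now on we consider only this trajectory, and write $k=|S|$ and $v=\operatorname{vol}V$.

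**Remark 1 (Heterogeneous thresholds).** With individual thresholds $\kappa_i$, the margin $z_i-\kappa_i$ starts at $-\kappa_i[i\notin S]$ and is driven by $w_i(S(t))-\kappa_i$. By induction, lowering thresholds cannot lower any margin. Our constructions therefore remain winning when all $\kappa_i\le\kappa$, and our lower bounds remain valid when all $\kappa_i\ge\kappa$.

## III. General Properties of the Two-Step Dynamics

Small seeds work by oscillating, so we treat even and odd times separately. The *support* of agent $i$ at time $t$ is
$$\omega_i(t)=w_i(S(t+1))+\alpha\, w_i(S(t)).$$

**Lemma 1 (Preservation and adoption).**

1. If $i$ is active at $t$ and $\omega_i(t)\ge\mu$, then it is active at $t+2$.
2. If $i$ is inactive at $t$ and $\omega_i(t)\le\mu$, then it is inactive at $t+2$.
3. Let $\varepsilon>0$, and let $\Delta\ge2$ be even with $\alpha^\Delta\le(1-\alpha)\varepsilon$. If $t\ge\Delta$ and $\omega_i(u)\ge\mu+\varepsilon$ for $u=t-\Delta,t-\Delta+2,\dots,t-2$, then $i$ is active at $t$.

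*Proof.* Two applications of (1) give
$$z_i(t+2)-\kappa=\alpha^2(z_i(t)-\kappa)+(1-\alpha)(\omega_i(t)-\mu).\tag{2}$$
This proves the first two parts. In the third, iterating (2) gives $z_i(t)-\kappa\ge-\alpha^\Delta+(1-\alpha)\varepsilon\ge0$. ∎

Give each agent two *slots* $(i,0)$ and $(i,1)$, one for each parity of time. Parities are read modulo $2$. For adjacent $i,j$, join $(i,\sigma)$ to $(j,\sigma+1)$ with weight $1$, and to $(j,\sigma)$ with weight $\alpha$. A pair $P=(P_0,P_1)$ of sets of agents *fills* the slots $(i,\sigma)$ with $i\in P_\sigma$. The support of a slot under $P$ is
$$\omega_i^\sigma(P)=w_i(P_{\sigma+1})+\alpha\, w_i(P_\sigma).$$
Thus a slot of $i$ has total weight $(1+\alpha)d_i$, of which $d_i\omega_i^\sigma(P)$ goes to filled slots.

**Lemma 2 (Completion).** Let $S$ be winning, and suppose that $S(t)\subseteq P_t$ and $S(t+1)\subseteq P_{t+1}$ for some $t$. Then all empty slots can be filled one at a time, each having support greater than $\mu$ when it is filled.

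*Proof.* Otherwise the filling stops at a pair $P'\ne(V,V)$ whose empty slots all have support at most $\mu$. Lemma 1(2) and induction give $S(u)\subseteq P'_u$ for all $u\ge t$. Some agent is then inactive infinitely often, a contradiction. ∎

## IV. Lower Bounds

### A. When Robust Seeds Have the Optimal Order

The first result gives two regions in which dropping robustness gains at most a constant factor. Its bound for robust seeds is the familiar edge count of [2]–[4].

**Theorem 1 (Square-root seeds).** For all parameters, $s_{\rm rob}(N)=\Theta(\sqrt N)$. Also, $s(N)=\Theta(\sqrt N)$ if $\alpha>1-\kappa$ or
$$\kappa^2+\kappa-1>\tfrac{\alpha}{2}(2\kappa-1)(2-\kappa).\tag{3}$$
If $\kappa=1/2$ and $\alpha>1/2$, then $s(N)=\lceil\sqrt N\rceil$.

*Proof.* Attach $\lfloor\lambda(k-1)/\kappa\rfloor$ leaves to each member of a $k$-clique. The clique is robust and winning, which proves the upper bounds. For $\kappa=1/2$, this network has $k^2$ agents.

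Let $S$ be winning and $L=S\cap S(1)$. Each $i\in L$ has $w_i(S)\ge\kappa\ge1/2$, so it has at most $k-1$ neighbors outside $S$. In particular, $\operatorname{vol}L\le2k^2$.

If $S$ is robust, then $S(0)=L$. If $\alpha>1-\kappa$, no outsider is active at time $1$, so $S(1)=L$. In either case, enlarge $L$ by repeatedly adding an agent that places weight greater than $\kappa$ on the current set. This process must reach $V$, because any remaining agents would stay inactive forever. Each addition reduces the number of edges leaving the set by at least one. Therefore
$$|V|\le|L|+|L|\bigl((k-1)+(k-|L|)\bigr)\le k^2.$$

Now assume (3). Put $R=V\setminus S$ and $x=e(S,R)$. For $U\subseteq V\setminus L$, start from the pair $(S,V\setminus U)$. First fill the empty odd slots of the outsiders in $S(1)$, whose supports are at least $\kappa/(1-\alpha)>\mu$. Then apply Lemma 2. When a slot of $i$ is filled, its weight to the remaining empty slots is at most $(1+\alpha)\lambda d_i$. Summing over the initially empty slots gives
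$$e(R,U)+\tfrac\alpha2\bigl(e(R,R)+e(U,U)\bigr)\le(1+\alpha)\lambda(\operatorname{vol}R+\operatorname{vol}U).$$
Up to errors $O(k^2)$, we have $\operatorname{vol}S=x$, $\operatorname{vol}R=v-x$, and $e(R,R)=v-2x$. The choices $U=V\setminus L$ and $U=S\setminus L$ give, respectively,
$$\theta v\le\kappa x+O(k^2),\qquad (1-\alpha)x\le\bigl((1+\alpha)\lambda-\tfrac\alpha2\bigr)v+O(k^2).$$
Eliminating $x$ yields
$$\bigl(\kappa^2+\kappa-1-\tfrac\alpha2(2\kappa-1)(2-\kappa)\bigr)v\le O(k^2).$$
Since $v\ge|V|$, the claim follows. ∎

### B. A Logarithmic Bound

Theorem 1 covers $\alpha>1-\kappa$, and the hypotheses of the next two theorems force $\kappa>1/2$. For the rest of this section, we therefore assume that $\alpha\le1-\kappa$, that $\theta>0$, and that $S$ is winning. Then $\alpha\le1/2$ and $\mu<1$.

Let $\tau_i$ be the first time at which $i$ is active. Let $\tau_i'>\tau_i$ be the first $t$ such that $i$ is active at both $t-1$ and $t$. Put
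$$D(t)=\{i:\tau_i'\le t\},\qquad \epsilon_i(t)=|\mathcal N_i\cap D(t)|+k[i\in S].$$
The next lemma records what an agent needs from its neighbors at these two times.

**Lemma 3 (Activation costs).** For all $i$ and $t\ge1$,
$$d_i\bigl(z_i(t-1)+z_i(t)-1\bigr)\le\epsilon_i(t-1).\tag{4}$$
For $i\notin S$,
$$\sum_{j\in\mathcal N_i}\bigl([\tau_j\ge\tau_i]-\alpha[\tau_j'<\tau_i]\bigr)\le(1-\mu)d_i,\tag{5}$$
$$\theta d_i\le\sum_{j\in\mathcal N_i}\bigl([\tau_j'<\tau_i']-[\tau_j\ge\tau_i']\bigr).\tag{6}$$

*Proof.* The sum $z_i(0)+z_i(1)$ is at most $1$ for an outsider, and at most $\mu+k/d_i$ for a seed member. Moreover, $w_i(S(t-1))+w_i(S(t))\le1+w_i(D(t))$. Adding two consecutive instances of (1) proves (4) by induction.

For an outsider, $d_iz_i(t)=\sum_{j\in\mathcal N_i}y_j(t)$, where
$$y_j(t)=(1-\alpha)\sum_{u=0}^{t-1}\alpha^{t-1-u}[j\in S(u)]\le1.$$
If $t\le\tau_j$, then $y_j(t)=0$. If $t\le\tau_j'$, this sum has no two consecutive nonzero terms. In that case $y_j(t)\le1/(1+\alpha)$ and $y_j(t-1)+y_j(t)\le1$. Substituting these bounds into $z_i(\tau_i)\ge\kappa$ gives (5). Substituting them into $z_i(\tau_i'-1)+z_i(\tau_i')\ge2\kappa$ gives (6). ∎

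Both remaining lower bounds exhibit a growing set that can gain a large factor in volume only by absorbing seed members.

**Lemma 4 (Growth per seed member).** Let $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_n=V$ and $\beta\ge0$. Suppose that, for every $m\ge1$,
$$\operatorname{vol}W_m\le C\bigl(\beta+\operatorname{vol}(W_m\cap S)\bigr),$$
and that $d_i\le C(\beta+\operatorname{vol}W_{m-1})$ for every $i\in S\cap(W_m\setminus W_{m-1})$. Then $v\le C(1+C+C^2)^k\beta$.

*Proof.* Each entering seed member multiplies $\beta+\operatorname{vol}(W_m\cap S)$ by at most $1+C+C^2$. Apply the first hypothesis to $W_n$. ∎

**Theorem 2 (Logarithmic lower bound).** If $\kappa(3+\alpha)>2$, then $s(N)=\Omega(\log N)$.

*Proof.* Put $\delta=\theta-(1-\mu)=\kappa(3+\alpha)-2>0$. Adding (5) and (6) gives $\delta d_i\le\sum_{j\in\mathcal N_i}c_{ij}$ for every outsider $i$, where
$$c_{ij}=[\tau_j'<\tau_i']-[\tau_j\ge\tau_i]+\alpha[\tau_j'<\tau_i]-[\tau_j\ge\tau_i'].$$
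We have $c_{ij}+c_{ji}\le0$. Indeed, the two first brackets sum to at most $1$, and the two second brackets sum to at least $1$. The third term of either expression is cancelled by the fourth term of the other.

Sum over $i\in D(t)\setminus S$. Edges inside this set contribute at most zero. A neighbor $j\notin D(t)$ has $\tau_j'>\tau_i'>\tau_i$, so $c_{ij}\le0$. For $j\in D(t)\cap S$, we use $c_{ij}\le2$. Hence
$$\delta\operatorname{vol}(D(t)\setminus S)\le2\operatorname{vol}(D(t)\cap S).$$
By (4), a seed member with $\tau_i'=t$ satisfies $\theta d_i\le k+|D(t-1)|$. Lemma 4, with $W_t=D(t)$ and $\beta=k$, gives $v\le e^{O(k)}$. ∎

### C. When Bounded Seeds Are Impossible

Inequality (6) allows the neighbors of an agent to change parity at the most favorable moment. We now show that such changes have limited total volume early in the trajectory. In a large network there is then a nearly stationary period, during which a stronger count applies.

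**Theorem 3 (Unbounded seeds).** If $(1+\alpha)(3\kappa-1)>1$, then $s(N)=\Omega(\log\log N)$.

*Proof.* We may assume that $v$ is large and $k\le v^{1/8}$. Put
$$\delta=(2\mu-1-\alpha)-(1-\mu)=(1+\alpha)(3\kappa-1)-1>0.$$

*Step 1: $D(t)$ stays small for a logarithmic time.* Summing (4) at time $\tau_i'$ over $i\in D(t)$ gives $\theta\operatorname{vol}D(t)\le\operatorname{vol}D(t-1)+k^2$; compare [3, Theorem 4]. Thus
$$\sum_i\epsilon_i(t)=\operatorname{vol}D(t)+k^2\le k^2(2/\theta)^t.$$
We can therefore choose an integer $n=\Theta(\sqrt{\log v})$ such that $T=n^2$ satisfies $\sum_i\epsilon_i(T)\le\sqrt v$.

*Step 2: parity changes have total volume $O(v)$.* Let $\pi_i(t)=(-1)^u$, where $u\le t$ is the latest time at which $i$ is active. Let $\pi_i(t)=0$ if there is no such time. Let $Z(t)$ be the set of agents with $\pi_i(t)\ne\pi_i(t-1)$.

Take $1\le t\le T$ and $i\in Z(t)$. Then $i$ is active at $t$, so (4) gives $z_i(t-1)\le\kappa+\epsilon_i(T)/d_i$. By (1) and $\alpha\le1/2$, at least $\kappa d_i-\epsilon_i(T)$ of its neighbors are active at $t-1$. At least $\kappa d_i-2\epsilon_i(T)$ of them are inactive at $t$, and these satisfy $\pi_j(t-1)=\pi_j(t)=-(-1)^t$.

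Let $E(t)$ be the sum of $\pi_i(t)\pi_j(t)$ over all edges. For $i\in Z(t)$, the increment of $\pi_i$ is $(-1)^t$ or $2(-1)^t$. Consequently,
$$E(t)-E(t-1)=\sum_{i\in Z(t)}\bigl(\pi_i(t)-\pi_i(t-1)\bigr)\sum_{j\in\mathcal N_i}\frac{\pi_j(t)+\pi_j(t-1)}2\le-\theta\operatorname{vol}Z(t)+8\sqrt v.$$
Since $|E(t)|\le v/2$, we obtain $\sum_{t=1}^T\operatorname{vol}Z(t)=O(v)$.

*Step 3: a nearly stationary pair.* Split $\{1,\dots,T\}$ into $n$ intervals of length $n$. For one of them, $I$, the set $Z=\bigcup_{t\in I}Z(t)$ has volume $O(v/n)$. Let $t_2$ be the last time in $I$.

Fix an even $\ell\ge2$ with $(1+\alpha)\alpha^\ell\le\delta/2$. The interval $I$ contains $\lfloor n/\ell\rfloor$ disjoint blocks of length $\ell$. For one block $[t_1,t_1+\ell-1]$, the agents whose last active time in $I$ lies in that block have volume $O(v/n)$. Let $F$ consist of these agents together with $Z$ and $D(T)$. Then $\operatorname{vol}F=O(v/n)$.

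Let $P_\sigma$ be the set of agents that are active at some time of parity $\sigma$ in $[t_1,t_2]$. An agent $i\notin F$ has at most one slot filled by $P$, because $i\notin Z$. If $(i,\sigma)$ is such a slot, then $i$ is active at a time of parity $\sigma$ in $[t_1+\ell,t_2]$. Iterating (2) over the preceding $\ell$ steps gives $\kappa\le\alpha^\ell+\omega_i^\sigma(P)/(1+\alpha)$. Hence
$$\omega_i^\sigma(P)\ge\mu-\delta/2.\tag{7}$$

*Step 4: completion.* Complete $P$ by Lemma 2. At each stage, let $W$ consist of $F$ and all agents with both slots filled. Each $i\in W\setminus F$ has two support inequalities: (7) for a slot filled by $P$, and the inequality of Lemma 2 for a slot filled later. Together they count weight at least $(2\mu-\delta/2)d_i$.

Sum these inequalities over $U=W\setminus(F\cup S)$. The edges contribute as follows.

- An edge from $U$ to $V\setminus W$ contributes at most $1+\alpha$, since its outer endpoint has at most one filled slot.
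- An edge from $U$ to $W\setminus U$ contributes at most $2(1+\alpha)$.
- An edge inside $U$ joins four pairs of slots, of total weight $2(1+\alpha)$. Each pair is counted once, for the slot filled later, unless both slots are filled by $P$. There is at most one such exceptional pair, and its second count adds at most $1$.

Both endpoints of an edge with an exceptional pair are first active by time $T$. Summing (5) over the members of $U$ with $\tau_i\le T$ bounds the number of these edges by $(1-\mu)\operatorname{vol}U+\operatorname{vol}D(T)$. Altogether,
$$\tfrac\delta2\operatorname{vol}U\le3\operatorname{vol}F+2\operatorname{vol}(W\cap S).$$

Suppose a seed member $i\notin F$ enters $W$, and let $W^-$ be the preceding set. Its two inequalities give $(2\mu-\delta/2)d_i\le(1+\alpha)(d_i+|W^-|)$, so $\delta d_i\le4|W^-|$.

Lemma 4 now applies to the sequence $\emptyset,F,\dots,V$ with $\beta=\operatorname{vol}F$. It gives $v\le e^{O(k)}v/n$. Therefore $k=\Omega(\log n)=\Omega(\log\log v)$. ∎

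## V. Small Winning Seeds

In this section we assume
$$\alpha\le1-\kappa,\qquad\text{and either}\quad \kappa\le\kappa_0\quad\text{or}\quad 2(1+\alpha)(1-\kappa)>1.\tag{8}$$

We describe networks by *classes* joined by links of positive rational weight, with loops allowed. The *share* of one class on another is the weight of their link divided by the total weight at the first class. A loop counts once.

To obtain a simple graph, multiply the weights by a common denominator and choose an even $m$ larger than all resulting integers. Replace each class by $m$ agents, each link by a regular bipartite graph of the corresponding degree, and each loop by a regular graph. Shares then equal the values $w_i$. The number $m$ depends only on the set of weights used.

A *cell* consists of private classes, with links among them and to shared classes. Copying a cell duplicates its private classes and all their links. To *anchor* a class, we place its agents in a seeded clique large enough to be robust, so that they are always active. The size of this clique depends only on $\kappa$, $m$, and the degree of the class. Each construction has connected links and one anchored class, so its graph is connected.

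A class *holds parity* $\sigma$ if its agents are active at all sufficiently large times of that parity. By Lemma 1(3), it holds $\sigma$ whenever the parities already held give its slots of parity $\sigma$ support greater than $\mu$.

### A. An Amplifier

An *amplifier cell* has private classes $A$ and $B$, linked to a shared input hub and a shared output hub. Class $A$ has total weight $h$ on the hubs, and $B$ has total weight $1-h$. Each sends a fraction $q$ of this weight to the input hub and the rest to the output hub. The link between $A$ and $B$ has weight $b$, and $A$ has a loop of weight $a-b$. Links of weight zero are omitted.

**Lemma 5 (Amplifier weights).** Under (8), there are rationals $h\in(\mu,1)$, $q\in(0,1)$, and $a\ge b\ge0$ such that
$$(1-\alpha)h\ge\kappa(h+a),\tag{9}$$
$$1-h+\alpha b>\mu(1-h+b),\tag{10}$$
$$b+(q+\alpha)(1-h)>\mu(1-h+b),\tag{11}$$
$$a+(q+\alpha)h+\alpha b>\mu(h+a),\tag{12}$$
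$$1-q+\alpha>\mu.\tag{13}$$

*Proof.* Start from $h=\mu$ and $q=(1+\alpha)\lambda$, where (13) is an equality. Put $\gamma=1-2(1+\alpha)\lambda$. Then (9) becomes $a\le(1+\alpha)(\lambda-\alpha)$, and (10)–(12) ask for positivity of
$$(1-\mu)^2-b(\mu-\alpha),\qquad b-\gamma,\qquad a(1-\mu)+\alpha b-\mu\gamma.\tag{14}$$
If $\gamma<0$, take $a=b=0$.

Otherwise $\kappa\le\kappa_0$ and $1+\alpha\le1/(2\kappa_0^2)$, so $\alpha<\kappa_0^2=1-\kappa_0$. All requirements of the lemma weaken as $\kappa$ decreases, so we may assume $\kappa=\kappa_0$. Then $\lambda=\kappa^2$ and $2\kappa-1=\kappa^3$. Take
$$a=(1+\alpha)(\lambda-\alpha),\qquad b=\kappa(\lambda-\alpha).$$
We have $0<b<a$, and the expressions in (14) equal
$$\kappa^4\alpha^2,\qquad \kappa^4\alpha,\qquad \kappa\alpha(\kappa^4-\kappa^3\alpha+\alpha^2).$$
All three are positive.

In either case, pass to nearby rationals, increasing $h$, decreasing $q$, and not increasing $a$. This preserves (9)–(12) and makes (13) strict. ∎

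By (13), we can fix $\rho>1$ with
$$\frac{1-q}{1-q+\rho q}+\alpha>\mu.\tag{15}$$
An *amplifier* has hubs $H_0,\dots,H_J$. For $0\le j<J$, its level $j$ consists of $n_j$ cells with input $H_j$ and output $H_{j+1}$. We require $n_0\ge2/(\rho-1)$ and $n_{j+1}=\lfloor\rho n_j\rfloor$, so that $n_j\ge n_0((1+\rho)/2)^j$.

**Theorem 4 (Logarithmic seeds).** Under (8), $s(N)=O(\log N)$.

*Proof.* Fix $n_0$, anchor $H_0$, and seed all hubs. By (9), every class $A$ is active at time $1$ and has share greater than $\mu$ on the hubs. Every hub other than $H_0$ has share $h>\mu$ on classes $A$. By Lemma 1(1), the hubs are active at all even times and the classes $A$ at all odd times. By (10), every class $B$ holds odd parity.

Suppose that $H_j$ holds both parities, as $H_0$ does. The classes $B$ of level $j$ then hold even parity by (11). Next, the classes $A$ of that level do so by (12). Finally, $H_{j+1}$ holds odd parity by (15).

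By induction, the seed is winning. It has $O(J)$ members, and the number of agents is exponential in $J$. ∎

### B. Bounded Seeds

The amplifier spends one seeded hub on each constant factor of growth. We now replace all but a bounded number of its levels by a chain that needs no new seed members per level. The chain is started by classes that first support one parity and later switch to the other. They switch one at a time, so that the chain keeps oscillating throughout.

**Theorem 5 (Bounded seeds).** If (8) holds and $(1+\alpha)(3\kappa-1)<1$, then $s(N)=O(1)$.

*Proof.* *Step 1: parameters.* Put $p_*=2\mu-1-\alpha\ge0$ and $g_*=(1-\mu)/(1-\alpha)$. The hypothesis says that $p_*<1-\mu$, or equivalently $3p_*<1-\alpha$. Since $g_*\le(1-p_*)/2$, we have $2p_*+g_*<1$. Choose rationals $p,p'$ with
$$p_*<p<p'<1-\mu,\qquad p+p'+g_*<1.$$
Then choose a rational $g<g_*$ close to $g_*$, and a large integer $r$, so that
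$$g+p+\alpha(1-g)>\mu,\tag{16}$$
$$\nu:=1-g+\alpha g(r-1)/r>\mu.\tag{17}$$
Let $\Delta$ be given by Lemma 1(3) for $\varepsilon=\min\{h,1-p',\nu\}-\mu$. Choose an odd $M$ so large that
$$\Lambda=\frac{p'-p}{p}\Bigl(\frac{p'}p\Bigr)^{M-1}\quad\text{satisfies}\quad\frac{\Lambda}{\Lambda+2}\ge h.$$

*Step 2: feeders.* A *feeder* of length $\ell$ for a private class $X$ is a path $C_0,C_1,\dots,C_\ell,X$, where $C_0$ is the last amplifier hub $H_J$. Its weights are chosen backward from the last link, so that each $C_i$ with $i\ge1$ has share $h$ on $C_{i-1}$. The classes $C_i$ with odd $i\ge3$ are seeded, and are shared among all copies of the cell. The other classes $C_i$ with $i\ge1$ are private. Copying the cell does not change these shares. A feeder has two properties.

- *Early activity.* If $\ell\ge3$, then $C_\ell$ is active at all times of parity $\ell+1$ in $[\Delta,\ell-3]$. If $\ell$ is odd, this holds in $[0,\ell-3]$.
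- *Late activity.* As long as $H_J$ has been active at all earlier even times, each $C_i$ is active at all times $t\ge i\Delta$ of parity $i$.

For the first property, note that the odd classes from $C_3$ on are active at time $0$. The even classes between them have only seeded neighbors, so they are active at time $1$, because $1-\alpha\ge\kappa$. By Lemma 1(1) and induction on $i$, each of these classes $C_i$ is active at parity $i+1$ up to time $i-3$. An even last class is covered by Lemma 1(3). The second property follows from Lemma 1(3) by induction on $i$.

Each class $X$ below has a *home parity* $\sigma$. Its *steady feeder* has length $1$ or $2$, chosen to have parity $\sigma+1$. Its $r$ *switches* are feeders of share $g/r$ each, whose lengths have parity $\sigma$ and satisfy
$$\ell_1\ge(M+3)\Delta+4,\qquad \ell_{j+1}\ge\ell_j\Delta+4.$$
Consider the support of $X$ at a time $u\ge2\Delta$ of parity $\sigma$, while late activity applies. The steady feeder contributes its full share. Switch $j$ contributes at least $g/r$ if $u\le\ell_j-4$, and at least $\alpha g/r$ if $u\ge\ell_j\Delta$. At any time, at most one switch is in neither case.

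*Step 3: the network.* A *growth cell* has a path $X_1,\dots,X_M$ of private classes from a shared input relay to a shared output relay. Class $X_c$ has home parity $c$. It places

- share $p$ on its predecessor;
- share $p'$ on its successor, except that this share is $p'-p$ for $X_1$;
- total share $g$ on its switches;
- its remaining share on its steady feeder.

We give the input link weight $1$, so the output link has weight $\Lambda$.

A *bridge cell* has a private class $X_*$ of odd home parity. It places share $p$ on an input relay, through a link of weight $1$. It places share $g$ on its switches and share $1-p-g$ on $H_0$. The link to $H_0$ has weight $(1-p-g)/p>1$.

For large $K$, take relays $Y_0,\dots,Y_K$, with $2^j$ growth cells from $Y_j$ to $Y_{j+1}$. Add $2^K$ bridge cells with input $Y_K$, and an amplifier with $n_0=2^K$. Each relay $Y_{j+1}$ has share $\Lambda/(\Lambda+2)\ge h$ on the preceding growth cells. The hub $H_0$ has share at least $1/(1+q)\ge1-q$ on the classes $X_*$.

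The feeders have total weight $O(2^K)$ at $H_J$, uniformly in $J$. The amplifier cells have weight $(1-q)n_{J-1}$ there, a fraction $h>\mu$ of which belongs to classes $A$. We can therefore fix $J$, independently of $K$, so that $H_J$ has share greater than $\mu$ on classes $A$.

Anchor $Y_0$, and seed $Y_K$, the hubs, and the shared feeder classes. The seed size does not depend on $K$, and the network has at least $2^K$ agents.

*Step 4: home parities.* We prove the following claims together, by induction on time.

- (a) The hubs are active at all even times. The classes $A$ and $X_*$ are active at all odd times.
- (b) Each $X_c$ is active at all times $t\ge(c+2)\Delta$ of parity $c$.
- (c) The relays are active at all even times $t\ge(M+3)\Delta$.

Suppose the claims hold before time $t$. Then late activity applies up to $t$. Consider $X_c$ at a time $u$ of parity $c$ with $(c+1)\Delta\le u\le t-2$.

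If $u\le(M+3)\Delta$, all its feeders contribute their full shares, and so does its predecessor when $c\ge2$. Its support is thus at least $1-p'$. If $u>(M+3)\Delta$, both path neighbors and the steady feeder contribute fully. All switches but one contribute at least $\alpha g/r$, so the support is at least $\nu$. Lemma 1(3) gives (b) at time $t$.

The same lemma gives (c), since each unanchored relay has share at least $h$ on classes $X_M$.

Each $X_*$ is active at time $1$, because its switches have odd lengths and so all its neighbors are seeded. At odd times $u\le t-2$, its support is at least $1-p$ if $u\le(M+3)\Delta$, and at least $\nu$ otherwise. Each class $A$ is active at time $1$ by (9), and has share greater than $\mu$ on hubs. Each hub has share greater than $\mu$ on classes $A$ and $X_*$ together. Lemma 1(1) gives (a).

*Step 5: the other parities.* Every class $B$ holds odd parity by (10), and $Y_0$ holds both parities. Let $X$ be a class $X_c$ or $X_*$ with home parity $\sigma$, and suppose its predecessor holds both parities. Its neighbors holding $\sigma$ include the predecessor and the last classes of the switches, with total share $p+g$. Its neighbors holding $\sigma+1$ have share at least $1-g$. By (16), $X$ holds $\sigma+1$ as well.

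A relay holds both parities once the preceding classes $X_M$ do. Hence both parities pass along the whole chain to the classes $X_*$.

The odd slots of $H_0$ now have support at least $1-q+\alpha>\mu$. The induction in Theorem 4 carries both parities through all amplifier cells. They reach $H_J$ because its share on classes $A$ exceeds $\mu$. Finally, they pass from $H_J$ along every feeder. All agents are eventually always active, so the seed is winning. ∎

## VI. Illustrations

For influence thresholds up to $\kappa_0\approx0.618$, the constructions meet the lower bounds along two curves.

**Corollary 1.** Let $1/2\le\kappa\le\kappa_0$ and $\alpha\in(0,1)$.

1. $s(N)=o(s_{\rm rob}(N))$ if and only if $\alpha\le1-\kappa$. In that case $s(N)=O(\log N)$.
2. Suppose $\alpha\le1-\kappa$. Then $s(N)$ is bounded if $\alpha<\frac{2-3\kappa}{3\kappa-1}$ and unbounded if $\alpha>\frac{2-3\kappa}{3\kappa-1}$. It is $\Theta(\log N)$ if $\alpha>\frac{2-3\kappa}{\kappa}$.

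*Proof.* The first part follows from Theorems 1 and 4, and the second from Theorems 2–5. ∎

Table I evaluates the theorems at several thresholds. For its last row, it suffices to check (3) at $\alpha=1-\kappa$. At $\kappa=0.65$, the two sides are $0.0725$ and $0.070875$, and their difference increases on $[0.65,1)$.

**Table I.** Ranges of inertia in which the order of $s(N)$ is determined.

| $\kappa$ | $\Theta(1)$ | $\Theta(\log N)$ | $\Theta(\sqrt N)$ |
|---|---|---|---|
| $1/2$ | $\alpha\le1/2$ | | $\alpha>1/2$ |
| $0.55$ | $\alpha\le0.45$ | | $\alpha>0.45$ |
| $3/5$ | $\alpha<1/4$ | $1/3<\alpha\le2/5$ | $\alpha>2/5$ |
| $5/8$ | | $1/3<\alpha\le3/8$ | $\alpha<1/11$ or $\alpha>3/8$ |
| $\ge0.65$ | | | all $\alpha$ |

Under the majority rule $\kappa=1/2$, the smallest seed jumps from bounded size to exactly $\lceil\sqrt N\rceil$ as the inertia passes $1/2$. At $\kappa=3/5$, inertia alone produces all three orders. At $\kappa=5/8$, logarithmic seeds exist at intermediate inertia, while both low and high inertia force order $\sqrt N$.

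The range of $\kappa$ in Corollary 1(1) cannot be extended upward: for every $\kappa>\kappa_0$, condition (3) holds at sufficiently small inertia.

## VII. Conclusion

For two actions on undirected networks with uniform weights and common parameters, the robust seeds of [1] have the optimal order of size when $\alpha>1-\kappa$ or $\kappa\ge0.65$. When $1/2\le\kappa\le\kappa_0$ and $\alpha\le1-\kappa$, oscillating seeds give the same guarantee on suitable networks with at most logarithmically many members. In that region, the curve $(1+\alpha)(3\kappa-1)=1$ separates bounded from unbounded size.

Three cases remain open. We do not decide boundedness on the critical curve itself. When (8) holds, $(1+\alpha)(3\kappa-1)>1$, and $\kappa(3+\alpha)\le2$, we place $s(N)$ only between orders $\log\log N$ and $\log N$. For $\kappa_0<\kappa<0.65$, some values of the inertia are covered by neither Theorem 1 nor the constructions.

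## References

[1] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce, and I.-C. Morărescu, "Robust action clusters and cascades in opinion dynamics with heterogeneous action thresholds," arXiv:2611.21446, 2026.

[2] D. Peleg, "Size bounds for dynamic monopolies," *Discrete Applied Mathematics*, vol. 86, 1998.

[3] E. Berger, "Dynamic monopolies of constant size," *Journal of Combinatorial Theory, Series B*, vol. 83, 2001. Theorem numbers refer to arXiv:math/9911125.

[4] A. N. Zehmakan, "Tight bounds on the minimum size of a dynamic monopoly," arXiv:1901.05917, 2019.

[5] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Mathematics*, vol. 30, 1980.

[6] S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, 2000.
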